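# A Sharp Threshold for Sublinear and Linear Convergence of a Class of Distributed Nonconvex Optimization Algorithms over Dynamic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines when a fixed-parameter distributed algorithm solves all smooth nonconvex problems. The algorithms considered are linear in their stored variables, make one gradient or proximal evaluation per agent and iteration, and follow gradient descent when the costs are linear. Their coefficients may switch among finitely many modes, as on a dynamic network. We show that each such algorithm has a positive threshold on the smoothness constant. Below it, the algorithm has the rate $\mathcal O(1/T)$ whenever the global cost is bounded below, and a linear rate under the Polyak–Łojasiewicz (P–Ł) condition, uniformly over dimensions and switching signals. Above it, within the range where the updates are well posed, some periodic switching signal and some finite-dimensional P–Ł problem produce an attracting periodic orbit. Two consequences follow for fixed undirected graphs. First, for algorithms in this class whose coefficients are fixed polynomials in the Laplacian, the threshold vanishes with the algebraic connectivity. Second, under a damping condition, the thresholds of the modified ADMM and its linearization have a closed form on vertex-transitive graphs.**

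***Index Terms*—ADMM, distributed optimization, dynamic networks, linear convergence, periodic orbits, Polyak–Łojasiewicz condition.**

## I. Introduction

Suppose that each of $n$ agents holds a smooth, possibly nonconvex, cost $f_i:\mathbb R^p\to\mathbb R$, and that the agents communicate over a network to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Many algorithms reach a stationary point of (1) at the rate $\mathcal O(1/T)$; see, e.g., [1]–[5]. Yi et al. [1] proved this for a modified alternating direction method of multipliers (ADMM) and for its linearization (L-ADMM), which is a form of EXTRA [6]. They also proved linear convergence when $f$ satisfies the Polyak–Łojasiewicz (P–Ł) condition.

These results give sufficient conditions, obtained from potential functions designed for particular algorithms. Several questions were left open in [1]. Do other sublinear guarantees also yield linear convergence under the P–Ł condition? What is the true range of admissible parameters? What happens on dynamic networks? Is nonconvexity the reason that the parameters depend on the whole graph? Answering them calls for a condition that is also necessary.

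The closest earlier work comes from robust control. Quadratic constraints give sufficient tests for strongly convex problems [7], including on time-varying graphs [8]. Kharitenko and Scherer [9] proved that the O'Shea–Zames–Falb test is exact for a stable time-invariant plant when the dimension is unrestricted. Goujaud et al. [10] searched for periodic orbits by semidefinite programming, and asked whether failure on one function forces a periodic orbit on another. The relation between certificates and periodic orbits of the heavy-ball method on strongly convex costs is studied in [11], [12]. For switched *linear* systems, periodic signals determine the worst growth rate [13].

None of these results covers (1) on a dynamic network. The dynamics are nonlinear, switching rules out frequency-domain arguments, and there is no distinguished equilibrium. The contributions of this article are as follows.

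1) For the algorithms of Section III-A, we define a threshold $\ell^*>0$ using only periodic orbits under periodic switching. Below it, sublinear and linear convergence hold under every admissible switching signal (Theorem 1).
2) Above it, as long as the updates are well posed, the algorithm fails from an open set of initial states on a P–Ł problem with a unique minimizer (Theorem 2). The dimension of this problem is finite but not prescribed.
3) Every algorithm in the class whose coefficients are fixed polynomials in the Laplacian has an arbitrarily small threshold on poorly connected graphs (Theorem 3).
4) Under a damping condition, we bound the thresholds of both algorithms of [1] from below on every connected graph. The bound is exact on vertex-transitive graphs (Theorem 4).

Section II collects preliminaries. Section III establishes the threshold, Section IV studies it on fixed networks, and Section V concludes. The main lemma is proved in the Appendix.

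*Notations:* For $x=\mathrm{col}(x_1,\dots,x_n)$, $\bar x$ is the average of the blocks. Matrices act blockwise, so factors $\otimes\mathbf I_p$ are omitted, and $K=\mathbf I_n-\frac1n\mathbf 1\mathbf 1^\top$. For a sequence $a$, write $\Delta a_k=a_{k+1}-a_k$, $a_k^\circ=\frac12(a_k+a_{k+1})$, and $\|a\|_2^2=\sum_k\|a_k\|^2$. We identify $\mathbb C$ with $\mathbb R^2$. Unless stated otherwise, constants $c$ may change from line to line and depend only on the algorithm and the smoothness levels involved.

## II. Preliminaries

### A. Graphs and Schedules

For a connected undirected weighted graph with Laplacian $L$, let $\rho(L)$ and $\rho_2(L)$ be the largest and the smallest positive eigenvalue. The graph is vertex-transitive if its weight-preserving automorphisms act transitively on the vertices.

A dynamic network is described by finitely many *modes*. They are the vertices of a strongly connected directed graph with at least one edge, loops being allowed. A *schedule* $(\sigma_k)$ is an infinite walk in this graph. This covers fixed networks, arbitrary switching among finitely many graphs, and link outages of bounded duration.

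### B. Smooth Functions

A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. For two triples $(x,u,\phi)$ and $(x',u',\phi')$ in $\mathbb R^p\times\mathbb R^p\times\mathbb R$, define the *trapezoid error* and the *$\ell$-slack* by

$$\tau=\phi'-\phi-\tfrac12\langle u+u',x'-x\rangle,\tag{2}$$

$$S^\ell=\tfrac{\ell}{4}\|x'-x\|^2-\tfrac1{4\ell}\|u'-u\|^2-|\tau|.\tag{3}$$

*Lemma 1 ([14], [15]):* A family of triples, finite or infinite, consists of points, gradients, and values of one $\ell$-smooth function on $\mathbb R^p$ if and only if every pair has nonnegative $\ell$-slack.

*Lemma 2:* Let finitely many triples have pairwise nonnegative $\ell$-slack, and let $\ell'>\ell$. Then they have an $\ell'$-smooth interpolant that is affine near each of the points and equals $\frac\ell2\|x\|^2$ outside a ball.

*Proof:* Triples with the same point coincide. Triples with different points have positive $\ell'$-slack, and this persists when each is extended affinely to a small ball. Two triples of one affine function have nonnegative $\ell'$-slack, as do two triples of $\frac\ell2\|x\|^2$. The $\ell'$-slack between a triple from a small ball and the triple of the quadratic at $x$ is $\frac{\ell'^2-\ell^2}{4\ell'}\|x\|^2-\mathcal O(1+\|x\|)$, which is positive for large $\|x\|$. Now apply Lemma 1. ∎

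### C. Polyak–Łojasiewicz Condition

Let $f^*=\inf f>-\infty$. The P–Ł condition [16] with constant $\nu>0$ is

$$\tfrac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)\quad\forall x\in\mathbb R^p.\tag{4}$$

## III. The Convergence Threshold

### A. Algorithm Class

Let $\xi_k$ collect all variables stored in the network. We consider

$$\xi_{k+1}=A_{\sigma_k}\xi_k+B_{\sigma_k}u_k,\qquad x_k=C_{\sigma_k}\xi_k+D_{\sigma_k}u_k,\qquad u_{i,k}=\nabla f_i(x_{i,k}).\tag{5}$$

A solution of (5) is called a *run*. Proximal steps correspond to $D_\sigma\ne0$. Put $\bar\ell=1/\max_\sigma\|D_\sigma\|\in(0,\infty]$. For $L_f$-smooth costs with $L_f<\bar\ell$, the contraction principle determines $(x_k,u_k)$ as a Lipschitz function of $\xi_k$.

*Assumption 1:* There are vectors $e,w,b$ with $w^\top e=1$, a matrix $Z$, and constants $\eta>0$, $\varrho\in(0,1)$ such that, for all modes and schedules,

$$A_\sigma e=e,\qquad w^\top A_\sigma=w^\top,\qquad C_\sigma e=\mathbf 1,\tag{6a}$$

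$$A_\sigma Z+B_\sigma=Z-\tfrac\eta n e\mathbf 1^\top,\qquad C_\sigma Z+D_\sigma=\tfrac1n b\mathbf 1^\top,\tag{6b}$$

$$\|A_{\sigma_{k-1}}\cdots A_{\sigma_0}-ew^\top\|\le c\varrho^k.\tag{6c}$$

*Remark 1:* Assumption 1 concerns only linear costs. For constant gradients $u$, every agent asymptotically moves by $-\eta\bar u$ per iteration, and the agents agree if $\bar u=0$. Conserved quantities, such as the sum of the dual variables, are removed by restricting the state space.

*Remark 2:* With a time-varying Laplacian, the algorithms of [1] read

$$v_k=v_{k-1}+\tfrac\beta\gamma L_{\sigma_k}y_k,\qquad y_{k+1}=y_k-\tfrac1\gamma(\alpha L_{\sigma_k}y_k+\beta v_k+u_k),\tag{7}$$

where $\alpha,\beta,\gamma>0$ and $\bar v_k=0$. ADMM has $x_k=y_{k+1}$ and $\bar\ell=\gamma$, while L-ADMM has $x_k=y_k$ and $\bar\ell=\infty$. For $\xi_k=(y_k,v_{k-1})$, conditions (6a) and (6b) hold with $\eta=1/\gamma$, $e=(\mathbf 1,0)$, $w^\top\xi=\bar y$, and $Zu=(0,-Ku/\beta)$.

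To check (6c), we change variables in the spirit of [17]. Put $\vartheta=\alpha/\gamma+\beta^2/\gamma^2$, $\epsilon=\beta^2/(\gamma^2\vartheta)$, and $r_k=Ky_k+\beta v_{k-1}/(\gamma\epsilon)$. For $u=0$,

$$Ky_{k+1}=(\mathbf I-\vartheta L_{\sigma_k})Ky_k-\epsilon(r_k-Ky_k),\qquad r_{k+1}=(1-\epsilon)r_k+\epsilon Ky_k.$$

By the small-gain theorem, (6c) holds if the matrices $\mathbf I-\vartheta L_\sigma$ achieve uniform exponential consensus and $\epsilon$ is small. Gradient tracking [18] also satisfies Assumption 1, with $Zu=(0,-Ku)$, when its doubly stochastic weights achieve such consensus.

Let $\Pi=\mathbf I-ew^\top$, $s_k=w^\top\xi_k$, and $\zeta_k=\Pi(\xi_k-Zu_k)$. The linear equations in (5) become

$$\Delta s_k=-\eta\bar u_k,\qquad \zeta_{k+1}=A_{\sigma_k}\zeta_k-\Pi Z\Delta u_k,\tag{8a}$$

$$x_k=\mathbf 1(s_k-w^\top Zu_k)+b\bar u_k+C_{\sigma_k}\zeta_k.\tag{8b}$$

Define the residual $R_k=\|\zeta_k\|^2+\|\bar u_k\|^2$. For $L_f<\bar\ell$, every run satisfies

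$$\|Kx_k\|^2+\|\nabla f(\bar x_k)\|^2+\|\Delta x_k\|^2+\|\Delta u_k\|^2+R_{k+1}+|f(\bar x_{k+1})-f(\bar x_k)|\le cR_k.\tag{9}$$

Indeed, (8b) bounds the first term, and $\|\nabla f(\bar x_k)-\bar u_k\|\le L_f\|Kx_k\|$ bounds the second. The others follow from $\Delta x_k=D_{\sigma_{k+1}}\Delta u_k+\mathcal O(\sqrt{R_k})$, $\|\Delta u_k\|\le L_f\|\Delta x_k\|$, and smoothness.

For the costs $f_i=\frac h2\|\cdot\|^2$, the state matrix is $A_\sigma+hB_\sigma(\mathbf I-hD_\sigma)^{-1}C_\sigma$. Consider its product over a closed walk of length $N$. At $h=0$, (6c) shows that the eigenvalue $1$ is simple and all others lie in the open unit disc. Since $w^\top B_\sigma C_\sigma e=-\eta$, this eigenvalue moves to

$$1-N\eta h+\mathcal O(h^2).\tag{10}$$

*Definition 1:* An *$\ell$-cycle* is a periodic run with nonconstant $x_k$, under some periodic schedule and for some $\ell$-smooth costs in some finite dimension. The *threshold* is

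$$\ell^*=\min\big\{\bar\ell,\ \inf\{\ell>0:\text{an }\ell\text{-cycle exists}\}\big\}.$$

### B. Convergence Analysis

The main lemma turns the absence of cycles into descent along every run.

*Lemma 3:* Under Assumption 1, $\ell^*>0$. For each $L_f<\ell^*$, there are $\epsilon,c>0$ such that every run with $L_f$-smooth costs, under any schedule, satisfies

$$\epsilon\sum_{k=0}^TR_k\le f(\bar x_0)-f(\bar x_T)+c(R_0+R_T)\quad\forall T\ge0.\tag{11}$$

*Proof:* See the Appendix. ∎

*Theorem 1:* Let Assumption 1 hold and $L_f<\ell^*$. There is a constant $c\ge1$, independent of the dimension, costs, schedule, and initial state, with the following property. If each $f_i$ is $L_f$-smooth and $f^*>-\infty$, then

$$\sum_{k=0}^\infty\big(\|Kx_k\|^2+\|\nabla f(\bar x_k)\|^2+R_k\big)\le c\,\big(f(\bar x_0)-f^*+R_0\big).\tag{12}$$

In particular, the smallest of the first $T$ terms is $\mathcal O(1/T)$. If $f$ also satisfies (4), then

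$$\|Kx_k\|^2+f(\bar x_k)-f^*\le c\Big(1-\frac{\nu}{c(1+\nu)}\Big)^k\big(f(\bar x_0)-f^*+R_0\big).\tag{13}$$

*Proof:* **(i)** Let $E_T=\sum_{k\le T}R_k$. If $E_\infty<\infty$, then $R_T\to0$, and (12) follows from (9) and (11).

Suppose that a run has $E_\infty=\infty$. Then (11) gives $R_T\to\infty$ and, for all large $T$,

$$E_T+f(\bar x_T)-f^*\le c_1R_T,\tag{14}$$

where $c_1$ does not depend on the run. Hence $E_T\ge(1+c_1^{-1})E_{T-1}$, and

$$R_{T+m}\ge c_1^{-1}(1+c_1^{-1})^mR_T\quad\forall m\ge0.\tag{15}$$

We exclude this by continuation in the smoothness constant, as in [19]. Call $\ell\le L_f$ *good* if $E_\infty<\infty$ for all runs with $\ell$-smooth costs and $f^*>-\infty$. The next two paragraphs each derive $R_{T+m}\le c_2R_T$ with $c_2$ independent of $m$. We fix $m$ so large that this contradicts (15). Constants $c_m$ may depend on $m$.

For $\ell$-smooth costs, (9) gives $\|\Delta u_k\|\le c\ell\sqrt{R_k}$. By (6c) and (8a), $\sqrt{R_{T+m}}\le(c+c_m\ell)\sqrt{R_T}$. Thus every sufficiently small $\ell$ is good.

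Now let $\theta\ell$ be good, where $\theta<1$ and $\ell\le L_f$. Take a run with $\ell$-smooth costs and $E_\infty=\infty$. At a large time $T$, start a second run from $\xi_T$ with the same schedule and the costs

$$\tilde f_i(x)=\theta f_i(x)+(1-\theta)\langle u_{i,T}-\bar u_T,x\rangle.$$

These are $\theta\ell$-smooth and have average $\theta f$. For $T\le k\le T+m$, (9) gives $\|\nabla\tilde f_i(x_{i,k})-u_{i,k}\|\le c_m(1-\theta)\sqrt{R_T}$. The updates are Lipschitz, so on this interval

$$\|\tilde x_k-x_k\|+|\tilde R_k^{1/2}-R_k^{1/2}|\le c_m(1-\theta)\sqrt{R_T}\le\sqrt{R_T},$$

once $\theta$ is close to $1$. This choice of $\theta$ is independent of $\ell$. Applying (12) to the second run, and using (9) and (14), gives $\tilde R_{T+m}\le cR_T$. Hence $R_{T+m}\le c_2R_T$, and $\ell$ is good. Finitely many such steps show that $L_f$ is good.

**(ii)** We use a classical tail-sum argument [20]. Let $V_k=\sum_{l\ge k}R_l$. Applying (12) from time $k$, and then (4) and (9), gives $V_k\le c(1+1/\nu)R_k$. Therefore

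$$V_{k+1}=V_k-R_k\le\Big(1-\frac{\nu}{c(1+\nu)}\Big)V_k.$$

Moreover, $f(\bar x_k)\to f^*$, so summing (9) bounds the left side of (13) by $cV_k$. Finally, (12) bounds $V_0$. ∎

*Theorem 2:* Let Assumption 1 hold and $\ell^*<L_f<\bar\ell$. Then there are a periodic schedule, a finite dimension, and coercive $L_f$-smooth costs such that:

1) the global cost has a unique minimizer and satisfies (4) for some $\nu>0$;
2) algorithm (5) has a locally exponentially attracting cycle on which $\nabla f(\bar x_k)\ne0$ for all $k$.

*Proof:* Choose $\ell^*<\ell_0<\ell_1<\ell_2<L_f$ and an $\ell_0$-cycle. Let $X_i$ be the finite set of points visited by agent $i$.

**(i)** We first arrange that $\nabla f\ne0$ on $\bigcap_iX_i$. Choose numbers $q_i(z)$, $z\in X_i$, such that $\sum_{i,k}q_i(x_{i,k})=0$ over one period and $\sum_iq_i(z)\ne0$ for each $z\in\bigcap_iX_i$. This is possible because the first linear form involves every $q_i(z)$, whereas each of the others omits one, since some agent visits two points.

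By (8), the scalar input $q_{i,k}=q_i(x_{i,k})$ has a periodic solution, with output $y_{i,k}$. Consider the triples

$$\big((x_{i,k},\epsilon y_{i,k}),\ (u_{i,k},\epsilon q_{i,k}),\ f_i(x_{i,k})+\epsilon^2q_{i,k}y_{i,k}\big).$$

Two triples of agent $i$ with the same $x_{i,k}$ belong to one affine function. Its other pairs have positive $\ell_1$-slack for small $\epsilon$. Lemma 2 gives a new cycle, for which we reuse the notation. Its costs are $\ell_2$-smooth and affine near $X_i$, each $g_i=f_i-\frac{\ell_1}2\|\cdot\|^2$ has compact support, and $\nabla f\ne0$ on $\bigcap_iX_i$.

**(ii)** We add one coordinate $t$ to remove the unwanted stationary points. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Let $a_i\ge0$ be smooth, constant outside a ball, and zero exactly on a small closed neighborhood of $X_i$. By (i), these neighborhoods can be chosen so that $\nabla f\neq0$ wherever all $a_i$ vanish.

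For $r\ge2$, let $\psi$ be a primitive of $\min\{\max\{|t|-1,0\},\,t+6r\}$, and set

$$F_i(x,t)=\tfrac{\ell_1}2\|x\|^2+\chi(2+t/r)g_i(x)+\epsilon\big[\psi(t)+a_i(x)\chi\big(\tfrac{t+2}4\big)\big].$$

Each $F_i$ is coercive, with smoothness constant at most $\ell_2+\mathcal O(\epsilon+1/r)$. Take $\epsilon$ small and then $r$ large. Near $X_i\times\{0\}$, $F_i$ equals $f_i$ plus a constant, so the cycle persists with $t=0$. For the average $F$, there are three regions.

- If $t\ge-r$, then $\partial_tF$ vanishes only when $|t|\le1$ and all $a_i(x)=0$. At such points, $\nabla_xF=\nabla f\ne0$.
- If $-2r\le t\le-r$, then $\partial_tF\ge\epsilon(r-1)-\mathcal O(1/r)>0$.
- If $t\le-2r$, then $F=\frac{\ell_1}2\|x\|^2+\epsilon\psi(t)$, whose only stationary point there is $(0,-6r)$.

Near $(0,-6r)$, $F-F^*$ is a positive definite quadratic. At infinity, $\|\nabla F\|$ grows linearly and $F$ grows quadratically. By compactness, $\|\nabla F\|^2/(F-F^*)$ is bounded away from zero, which is (4).

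**(iii)** Around each visited point $z$, within a small ball where $F_i$ is affine, add $h$ times a smooth bump that equals $\frac12\|\cdot-z\|^2$ near $z$. For small $h>0$, this preserves the cycle, $L_f$-smoothness, and the conclusions of (ii). Near the cycle, deviations now obey the linear dynamics of the costs $\frac h2\|\cdot\|^2$. These are exponentially stable by (10). ∎

*Corollary 1:* Let Assumption 1 hold, $L_f<\bar\ell$, and $L_f\ne\ell^*$. For $L_f$-smooth costs in all dimensions, the following are equivalent.

1) No $L_f$-cycle exists.
2) Under periodic schedules, every run on a P–Ł problem has $\liminf_k\|\nabla f(\bar x_k)\|=0$.
3) Under all schedules, (12) holds whenever $f^*>-\infty$.
4) Under all schedules, (13) holds on every P–Ł problem.

*Proof:* By Theorems 1 and 2, each statement holds if $L_f<\ell^*$ and fails if $L_f>\ell^*$. ∎

*Remark 3:* Suppose that any argument establishes asymptotic stationarity for all coercive $L_f$-smooth costs, with $L_f<\bar\ell$, even if only under periodic schedules. Then $\ell^*\ge L_f$, so both rates hold under all schedules for every smaller smoothness constant. Within class (5), and up to an arbitrarily small change of that constant, this answers the first question taken from [1] and the question of [10].

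*Remark 4:* Multiplying $(\alpha,\beta,\gamma)$ in (7) by a common factor multiplies $\ell^*$ by that factor. Hence both algorithms of [1] can be tuned for any $L_f$ on the dynamic networks of Remark 2.

## IV. The Threshold on Fixed Networks

### A. Necessity of Global Information

A *network-independent rule* consists of polynomial matrices $\mathsf A(\lambda),\mathsf B(\lambda),\mathsf C(\lambda),\mathsf D(\lambda)$ with one input and one output. On a given graph, substituting $L$ for $\lambda$ yields (5). The average of the agents' states may be restricted to a fixed subspace that is invariant under $\mathsf A(0)$ and contains the range of $\mathsf B(0)$. The condition $\bar v=0$ in (7) is an example. The amount of memory and the number of communication rounds per iteration are arbitrary but fixed.

*Theorem 3:* For every network-independent rule and every $L_f>0$, there is $\lambda_0>0$ with the following property. On each connected undirected graph with $\rho_2(L)<\lambda_0$ on which Assumption 1 holds, $\ell^*<L_f$.

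*Proof:* We may suppose that Assumption 1 holds on some graph. The dynamics split along the eigenvectors of $L$. The simple eigenvalue $1$ belongs to the consensus block, because $Ce=\mathbf 1$. Therefore, on every such graph, $\mathsf A(\rho_2(L))$ has spectral radius below one.

Put $\mathsf A_h=\mathsf A+h\mathsf B(1-h\mathsf D)^{-1}\mathsf C$. The consensus block does not depend on the graph. By (10), there is $\epsilon\in(0,L_f)$ such that $\epsilon|\mathsf D(0)|<1$ and $\mathsf A_{-\epsilon}(0)$ has spectral radius above one. By continuity, both properties persist for $0\le\lambda<\lambda_0$.

If $\rho_2(L)<\lambda_0$, it follows that $\mathsf A_h(\rho_2(L))$ has an eigenvalue $z$ with $|z|=1$ for some $h\in(-\epsilon,0)$. The costs $\frac h2|x|^2$ on $\mathbb C$ then have a run with $\xi_k=z^k\xi_0$ and $\bar x_k=0$. Here $x_0\ne0$, since otherwise $z$ would be an eigenvalue of $\mathsf A(\rho_2(L))$. Thus $f(\bar x_k)$ is constant and $R_k$ is a positive constant. This violates (11) for large $T$, so $\ell^*\le|h|<L_f$. ∎

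*Remark 5:* If $L_f<\bar\ell$, Theorem 2 turns this into a failure on a P–Ł problem. For convex local costs, in contrast, network-independent step sizes exist [21]. For these rules, Theorem 3 therefore confirms the explanation suggested in [1, Remark 7]. It does not cover adaptive parameters.

### B. ADMM and Linearized ADMM

Define

$$\ell_\beta=\beta\sqrt{\rho_2(L)},\qquad \ell_\gamma=2\gamma-\Big(\alpha+\frac{\beta^2}{2\gamma}\Big)\rho(L).$$

*Theorem 4:* Consider either algorithm in (7) on a fixed connected undirected graph. If $\ell_\gamma>0$ and $\alpha^2\rho_2(L)\ge2\beta^2$, then Assumption 1 holds and

$$\ell^*\ge\min\{\ell_\beta,\ell_\gamma,\bar\ell\}.\tag{16}$$

Equality holds if the graph is vertex-transitive.

*Proof:* **(i)** For an eigenvalue $\lambda$ of $L$, put $\mathsf a=\eta\alpha\lambda$, $\mathsf b=\eta^2\beta^2\lambda$, and

$$P(z)=(z-1)^2+\mathsf a(z-1)+\mathsf bz.$$

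For $\lambda>0$, this is the characteristic polynomial of the corresponding block. We have $P(1)>0$, $P(-1)\ge2\eta\ell_\gamma>0$, and $|P(0)|<1$, which gives (6c). The transfer function from $u$ to $x$ is $-\eta z^\iota(z-1)/P(z)$, where $\iota=1$ for ADMM and $\iota=0$ for L-ADMM.

Suppose that an $\ell$-cycle exists with $\ell<\min\{\ell_\beta,\ell_\gamma\}$, and let $t=\eta\ell<2$. Sum (2) over the agents and the consecutive pairs of one period. By Lemma 1, each trapezoid error is at most $\frac\ell4\|\Delta x_{i,k}\|^2-\frac1{4\ell}\|\Delta u_{i,k}\|^2$. This bound is nonnegative, so we may multiply it by $4/t>1$. Hence

$$0\le\sum_k\Big[\langle u_k^\circ,\Delta x_k\rangle+\frac1\eta\|\Delta x_k\|^2-\frac1{\eta\ell^2}\|\Delta u_k\|^2\Big].\tag{17}$$

Expand $u$ in eigenvectors of $L$ and Fourier modes $z^k$. Modes with $z=1$ contribute nothing. For $z\ne1$, let $r=|z-1|^2\in(0,4]$. Using $(z-1)^2=-rz$, the squared amplitude of the mode enters (17) with weight $-rQ(r)/(\eta\ell^2|P(z)|^2)$, where

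$$Q(r)=(\mathsf b-r)^2+\mathsf ar(\mathsf b-r)+\mathsf a^2r-t^2\big[(1-\tfrac r4)(\mathsf b-r+\iota\mathsf ar)+r\big].$$

For $\lambda=0$, $Q(r)=r^2(1-t^2/4)>0$. For $\lambda>0$, we have $t^2<\mathsf b$ and $\mathsf a^2\ge2\mathsf b$, so

$$Q(0)=\mathsf b(\mathsf b-t^2)>0,\qquad Q(4)=P(-1)^2-4t^2>0,$$

$$Q'(0)=\mathsf a^2-2\mathsf b+\mathsf a(\mathsf b-\iota t^2)+t^2\mathsf b/4>0.$$

A polynomial of degree at most two with these properties is positive on $[0,4]$. Thus all weights are negative, and (17) forces $u$, and hence $x$, to be constant. This contradiction proves (16).

**(ii)** At $z=-1$ and $\lambda=\rho(L)$, the transfer function equals $(-1)^\iota/\ell_\gamma$. The costs $(-1)^\iota\frac{\ell_\gamma}2x^2$ therefore have a cycle of period two, so $\ell^*\le\ell_\gamma$.

On a vertex-transitive graph, the projector onto the eigenspace of $\rho_2(L)$ has rows of equal norm. Scale them to obtain $h_i\in\mathbb R^n$ with $\|h_i\|=\ell_\beta$, $\sum_ih_i=0$, and $Lh=\rho_2(L)h$. The costs $f_i(t,z)=t\langle h_i,z\rangle$ on $\mathbb R\times\mathbb R^n$ are $\ell_\beta$-smooth and sum to zero. Substitution shows that

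$$x_{i,k}=\Big(k,-\frac{\gamma h_i}{\ell_\beta^2}\Big),\qquad u_{i,k}=(-\gamma,\,kh_i),\qquad v_{i,k}=\Big(0,\Big(\frac{\alpha\gamma}{\beta^2}-k\Big)\frac{h_i}\beta\Big)$$

is a run of either algorithm. It has $R_k\ge\gamma^2$ for all $k$, which violates (12). Hence $\ell^*\le\ell_\beta$. ∎

*Remark 6:* On a ring with unit weights, the condition $L_f<\ell_\beta$ reads $\beta>L_f/(2\sin(\pi/n))$. This is of order $n$, whereas the sufficient condition in [1] requires $\beta$ of order $n^2$. In the equality case of Theorem 4, ADMM and L-ADMM have the same threshold apart from the well-posedness limit $\bar\ell$.

## V. Conclusion

For the algorithms studied here, one threshold, determined by periodic orbits, governs both sublinear and linear convergence on fixed and dynamic networks. The results do not decide the case $L_f=\ell^*$, bound the dimension of the counterexamples, or make the constant in Theorem 1 explicit. Algorithms with several local evaluations per iteration, or with agents that skip evaluations, remain to be treated.

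## Appendix: Proof of Lemma 3

The proof has three ingredients. An almost feasible motion that ends higher than it starts can be closed into a cycle (Lemma 4). Height can be gained whenever an agent visits sufficiently many separated points (Lemma 5). In the absence of cycles, runs must visit such points (Lemma 6). A run must therefore descend by at least the height that could be gained along it.

### A. Records and Excursions

Extend schedules to $k\in\mathbb Z$. Every bounded input $u$ determines a unique bounded solution $\zeta$ of (8a) in the range of $\Pi$, and determines $s$ up to a constant. We call the resulting $x$ the *response*. By (6c),

$$\|\zeta_k\|+\|Kx_k-Kb\bar u_k\|+\|\Delta x_k+\eta\mathbf 1\bar u_k\|\le c\sum_{m\le k}\varrho^{k-m}\|\Delta u_m\|.\tag{18}$$

The response is periodic if the schedule and input are periodic and $\bar u$ sums to zero over a period.

A *record* consists of an input, its response, and arbitrary numbers $\phi_{i,k}$. Let $\tau_i(k,l)$ and $S_i^\ell(k,l)$ denote (2) and (3) for the triples of agent $i$ at times $k<l$. Prescribing $\tau_{i,k}=\tau_i(k,k+1)$ determines $\phi_i$ up to a constant. Direct expansion gives

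$$\tau_i(k,l)=\sum_{m=k}^{l-1}\tau_{i,m}+\frac12\sum_{k\le m<m'<l}\big(\langle\Delta u_{i,m},\Delta x_{i,m'}\rangle-\langle\Delta u_{i,m'},\Delta x_{i,m}\rangle\big).\tag{19}$$

Similarly, $\Phi_k=\bar\phi_k-\frac1n\langle u_k,Kx_k\rangle$ satisfies

$$\Delta\Phi_k=\bar\tau_k+\langle\bar u_k^\circ,\Delta\bar x_k\rangle-\tfrac1n\langle\Delta u_k,Kx_k^\circ\rangle.\tag{20}$$

We can now show that $\ell^*>0$. On an $\ell$-cycle with $\ell$ small, take norms over one period. From (18) and $\|\Delta u\|_2\le\ell\|\Delta x\|_2$, we obtain $\|\Delta x\|_2+\|Kx\|_2\le c\|\bar u\|_2$ and $\|\Delta u\|_2\le c\ell\|\bar u\|_2$, with $c$ independent of $\ell$. Since $|\tau_{i,k}|\le\frac\ell4\|\Delta x_{i,k}\|^2$, summing (20) gives $0\le-(\eta-c\ell)\|\bar u\|_2^2$. Thus $\bar u=0$ and $\Delta x=0$, a contradiction.

An *excursion* is a record in which $\Delta u_k$, $\bar u_k$, and $\tau_{i,k}$ decay exponentially as $|k|\to\infty$. By (18), so do $\zeta_k$, $\Delta x_k$, and $Kx_k$. Its *gain* is

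$$\Gamma=\Phi_{+\infty}-\Phi_{-\infty}=\bar\phi_{+\infty}-\bar\phi_{-\infty}.$$

An *allowance* is a nonnegative sequence $a$ that decays exponentially in both directions. Write $a[k,l]=\sum_{m=k}^la_m$.

As in lossless S-procedure arguments [22], we combine signals orthogonally. Given finitely many excursions with the same schedule, place them in orthogonal subspaces and add their values $\phi$. Their gains add, and each slack is at least the sum of the individual slacks. Combine their allowances as $a_m=(\sum_j(a^{(j)}_m)^2)^{1/2}$. Minkowski's inequality gives

$$\|a\|_2^2=\sum_j\|a^{(j)}\|_2^2,\qquad a[k,l]^2\ge\sum_ja^{(j)}[k,l]^2.\tag{21}$$

### B. Closing an Excursion

*Lemma 4:* For each $\ell>0$, there is $c_0$ with the following property. If an excursion and an allowance satisfy $\Gamma>c_0\|a\|_2^2$ and

$$S_i^\ell(k,l)+a[k,l]^2\ge0\quad\forall i,\ \forall k<l,\tag{22}$$

then an $\ell$-cycle exists.

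*Proof:* **(i)** We first make every slack positive. After increasing $a$ slightly, assume $a\ne0$. For small $\epsilon>0$, put

$$v_k=\frac6{\sqrt\ell}\sum_m(1+\epsilon)^{-|k-m|}a_m>0.$$

Then $v_{k\pm1}\le(1+\epsilon)v_k$ and $\sum_{m=k}^{l-1}v_m\ge3a[k,l]/\sqrt\ell$.

Consider the scalar excursion with input $-\mathbf 1v_k/\eta$ and $\tau_{i,k}=0$. By (18), its response satisfies $|\Delta x_{i,k}-v_k|\le c\epsilon v_k$. By (19), for a sufficiently small fixed $\epsilon$, its slacks are at least

$$\frac\ell8\Big(\sum_{m=k}^{l-1}v_m\Big)^2>a[k,l]^2.$$

Its gain is at least $-c\|v\|_2^2\ge-c_0\|a\|_2^2$, which defines $c_0$. Adding it orthogonally, we may assume that $\Gamma>0$ and all slacks are positive. In the rest of this proof, constants may depend on this excursion but not on the period $N$.

**(ii)** We next make the input periodic. For large $M$, complete $\sigma_{-M},\dots,\sigma_M$ to a closed walk of length $N=2M+\mathcal O(1)$ and repeat it. For $-M\le k<N-M$, set

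$$u_k'=u_k-\frac{k+M}N(u_{N-M}-u_{-M})-\mathbf 1g,\qquad\tau'_{i,k}=\tau_{i,k},$$

where $g=\mathcal O(1/N)$ makes $\bar u'$ sum to zero. Extend both periodically, and let $x'$ be the response.

For $|k|\le0.9N$, $\Delta u'_k$ and $\bar u'_k$ differ from their unprimed versions by $\mathcal O(1/N)$, and $\tau'_{i,k}-\tau_{i,k}$ is exponentially small in $N$. The schedules differ only where $\zeta_k$ is exponentially small. Hence, by (6c) and (8), $\zeta'_k$, $\Delta x'_k$, and $Kx'_k$ differ from their unprimed versions by $\mathcal O(1/N)$ for $|k|\le0.8N$.

Any pair with $0<j=l-k\le N/2$ can be shifted into $[-3N/4,3N/4]$ by a multiple of $N$. For such a pair, (19) gives

$$S_i'^{\,\ell}(k,l)\ge S_i^\ell(k,l)-c\frac jN\Big(Y(k,l)+\frac jN\Big),\tag{23}$$

where $Y(k,l)=\sum_{m=k}^{l-1}(\|\Delta u_m\|+\|\Delta x_m\|)$. Let $\Gamma_i^N$ be the increase of $\phi'_i$ over one period. These numbers are bounded, and (20) shows that their average $\bar\Gamma^N$ tends to $\Gamma>0$.

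**(iii)** A slow descent around a large circle cancels these increases. In an additional copy of $\mathbb C$, take

$$u''_{i,k}=-\frac{\Gamma_i^N}{\sqrt{\eta N\bar\Gamma^N}}\,\omega^k,\qquad \omega=e^{2\pi\mathrm i/N},\qquad \tau''_{i,k}=0.$$

Then $\Delta u''_k=\mathcal O(N^{-3/2})$, and (18) gives

$$\Delta x''_{i,k}=\sqrt{\eta\bar\Gamma^N/N}\,\omega^k+\mathcal O(N^{-3/2}).$$

Thus $\phi''_i$ changes by $-\Gamma_i^N+\mathcal O(1/N)$ over one period. Adjust each $\tau''_{i,k}$ by $\mathcal O(N^{-2})$ so that $\phi'_i+\phi''_i$ is periodic. For $j\le N/2$, we have $|\sum_{m=0}^{j-1}\omega^m|\ge2j/\pi$. By (19), the slacks of the circle are then at least $c_1j^2/N$, for some $c_1>0$ and all large $N$.

Add this to (23). For large $N$, the sum is nonnegative whenever $cY(k,l)\le c_1j/2$. This excludes only a finite set of pairs independent of $N$, because $Y$ is bounded and $Y(k,k+j)\to0$ as $|k|\to\infty$ for fixed $j$. On that set, $S_i^\ell(k,l)>0$ dominates the error for large $N$.

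Periodicity and the symmetry of (3) cover all other pairs. Lemma 1 now provides the costs of an $\ell$-cycle. ∎

### C. Gaining Height

*Lemma 5:* Fix $\ell>0$ and $c_0$ from Lemma 4. There are an integer $J$ and constants $c_3,c_4>0$ with the following property.

Take any schedule, an agent $i$, a set $E\subset\mathbb Z$, a time $t\in E$, and an interval $G$ of $J$ integers disjoint from $E$. Let $H$ be the smallest interval containing $G$ and $[t-J,t+J]$. Call a pair of times of agent $i$ *exceptional* if both lie in $H$ and exactly one lies in $E$.

Then there are a scalar excursion and an allowance with $\Gamma-c_0\|a\|_2^2\ge c_3$ such that (22) holds for all nonexceptional pairs of all agents. Exceptional pairs have slack at least $-c_4$.

*Proof:* All agents receive a small positive gradient, while agent $i$ pushes the network uphill at the times in $E$.

**(i)** Let $q$ be a large integer and $J=q^3$. Define

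$$\psi_k=\max\{1-|k-t|/J,\,0\},\qquad \mu=\psi1_E,\qquad \delta=\tfrac12\mathsf P^*\mathsf P\mu,$$

where $\mathsf P$ is the moving average over $q$ consecutive terms. Let $g=\|\mathsf P\mu\|_2$. Since $\mu\ge0$ and $\mu_t=1$, we have $qg^2\ge\|\mu\|_2^2\ge1$. Moreover,

$$\langle\delta,\mu\rangle=g^2/2,\qquad\|\delta\|_2\le g/2,\qquad\|\Delta\delta\|_2\le g/q,\qquad\|\Delta\psi\|_2\le\sqrt2\,g/q.$$

Give agent $i$ the input $\delta-n\mu$ and every other agent the input $\delta$. Then $\Delta s=\eta(\mu-\delta)$. By (8) and (18),

$$\|x-\mathbf 1s\|_2+\|\Delta x\|_2\le c\|u\|_2\le c\sqrt q\,g,$$

with $c$ independent of $q$.

**(ii)** For each agent $j$, form the *first sequence* $(x_{j,k},\delta_k,\phi^0_{j,k})$. For agent $i$, also form the *second sequence* $(x_{i,k},\delta_k-n\psi_k,\phi^1_k)$. In each, choose the values to vanish at $-\infty$ and to have zero consecutive trapezoid errors.

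Then $\phi^0_{i,k}-\phi_k^1$ is zero for $k\le t-J$ and equals $\Lambda=n\sum_m\psi^\circ_m\Delta x_{i,m}$ for $k\ge t+J$. The Cauchy–Schwarz inequality gives $|\Lambda|\le cq^2g\le cq^{5/2}g^2$. Add $\Lambda$ to $\phi^1_k$ at all times after $G$. The two sequences of agent $i$ now agree outside $H$.

The excursion uses the second sequence for agent $i$ on $E$, and the first sequence everywhere else. Summation by parts gives

$$\Gamma=\sum_k\delta_k^\circ\Delta\bar x_k\ge\eta\langle\delta,\mu-\delta\rangle-c\|\Delta\delta\|_2\|u\|_2\ge\Big(\frac\eta4-\frac c{\sqrt q}\Big)g^2.$$

**(iii)** A nonexceptional pair either lies in a first sequence, or lies in the second sequence with neither time in $G$. Put $d_m=|\Delta\delta_m|+n|\Delta\psi_m|$. With sums over $k\le m<l$, (19) bounds its slack from below by

$$-\frac1{4\ell}\Big(\sum d_m\Big)^2-\frac12\sum d_m\sum\|\Delta x_m\|-|\Lambda|\,1_{\{G\subset[k,l]\}}.$$

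Hence (22) holds for these pairs with

$$a_m=(q^{3/4}+\ell^{-1/2})d_m+q^{-3/4}\|\Delta x_m\|+J^{-1}\sqrt{|\Lambda|}\,1_G(m).$$

The preceding bounds give $\|a\|_2^2\le cg^2/\sqrt q$. Fix $q$ so large that

$$\Gamma-c_0\|a\|_2^2\ge\eta g^2/8\ge\eta/(8q)=:c_3.$$

For this $q$, the sums $\sum_k\|u_k\|$ and $\sum_k\|\Delta x_k\|$ are uniformly bounded. So are all values and slacks, which gives $c_4$. ∎

### D. Runs Visit Separated Points

Fix $\kappa>1$ with $\kappa\varrho^2<1$.

*Lemma 6:* Let $L_f<\ell^*$ and $J\ge1$. There are an integer $W$ and $\epsilon_0>0$ with the following property. Suppose that a run with $L_f$-smooth costs is defined on $[k-W,k+W]$, that $R_k>0$, and that $R_m\le\kappa^{|m-k|}R_k$ on this interval. Then some agent has $J+1$ iterates in the interval with mutual distances at least $\epsilon_0\sqrt{R_k}$.

*Proof:* Otherwise, take counterexamples with $W\to\infty$ and $\epsilon_0\to0$. Shift time, rescale and translate space, and add to the costs affine functions whose gradients sum to zero. By (6), we may thus assume $k=0$, $R_0=1$, $s_0=0$, $Ku_0=0$, and $f_i(x_{i,0})=0$.

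By (9), all variables at each fixed time are bounded. Pass to a diagonal subsequence along which the modes, function values, and inner products converge. The limit is a two-sided solution of (8) in a Hilbert space with nonnegative $L_f$-slacks. It satisfies $R_0=1$, $R_m\le\kappa^{|m|}$, and $R_{m+1}\le cR_m$, and each agent visits at most $J$ points.

Equal points carry equal gradients and values, so $(x_m,u_m)$ takes finitely many values. Since $\kappa\varrho^2<1$, $\zeta$ is the bounded solution of (8a). The limit therefore lies in a finite-dimensional space. Fix $\ell\in(L_f,\ell^*)$. Lemma 2 gives $\ell$-smooth interpolants $f_i$ that are affine near the visited points.

The sequence $x_m$ is not constant on any left half-line. If it were, then $\Delta u_m$, $\zeta_m$, and $\bar u_m$ would vanish for all sufficiently negative $m$, and $R_{m+1}\le cR_m$ would give $R_0=0$.

For every $M$, the pigeonhole principle therefore gives times $k<l-M$ such that $(\sigma,x,u)$ agrees on $[k-M,k]$ and $[l-M,l]$, and $x$ is nonconstant on $[k,l]$. Then $\zeta_l-\zeta_k=\mathcal O(\varrho^M)$, and (8b) gives $s_l-s_k=\mathcal O(\varrho^M)$.

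Repeat the schedule and input of $[k,l)$ periodically, and add $g=(s_l-s_k)/(\eta(l-k))$ to every agent's input. The average input now sums to zero over a period. The periodic response with the same $s_k$ is within $\mathcal O(\varrho^M)$ of $x$ on $[k,l]$. For large $M$, it is nonconstant and stays where the $f_i$ are affine. It is thus an $\ell$-cycle for the costs $f_i+\langle g,\cdot\rangle$, contradicting $\ell<\ell^*$. ∎

### E. Proof of (11)

Fix $\ell\in(L_f,\ell^*)$, and take the constants of Lemmas 4–6. Put $W'=W+J$ and $T'=T+W'$. Consider a run with $L_f$-smooth costs and values $\phi_{i,k}=f_i(x_{i,k})$.

**(i)** We turn the run into an excursion. Let $[k]$ be the point of $[0,T']$ nearest to $k$. Set $u'_k=u_k$ on $[0,T']$ and $u'_k=Ku_{[k]}$ elsewhere. Let $x'$ be the response with $s'_0=s_0$, and define

$$\phi'_{i,k}=\phi_{i,[k]}+\langle u'_{i,k},x'_{i,k}-x_{i,[k]}\rangle.$$

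The agents agree in both limits $k\to\pm\infty$, so the gain is $\Phi_{T'}-\Phi_0$.

Let $d_k=\|x'_k-x_{[k]}\|+\|u'_k-u_{[k]}\|$. By (8), $d_k\le c\varrho^k\sqrt{R_0}$ on $[0,T']$, and $d_k\le c\sqrt{R_0+R_{T'}}$ elsewhere.

Two times in the same tail belong to one affine function, so their slack is nonnegative. For any other pair, put $X=\|x_{i,[l]}-x_{i,[k]}\|$ and $d=d_k+d_l$. The original $\ell$-slack at $([k],[l])$ is at least $\frac{\ell-L_f}4X^2$. Substitution in (2) and (3) shows that it changes by at most $cd(X+d)$. Young's inequality then gives

$$S_i'^{\,\ell}(k,l)+a[k,l]^2\ge\tfrac{\ell-L_f}8X^2,\tag{24}$$

where $a_m=c\sup\{d_k:[k]=m\}$ on $[0,T']$ and $a_m=0$ elsewhere. This allowance satisfies $\|a\|_2^2\le c(R_0+R_{T'})$.

**(ii)** Call $k\in[0,T']$ a *peak* if $R_k>0$ and $R_m\le\kappa^{|m-k|}R_k$ for all $m\in[0,T']$. If $R_l>0$, any maximizer $k$ of $\kappa^{-|l-k|}R_k$ is a peak and satisfies $R_l\le\kappa^{-|l-k|}R_k$. Hence $\sum_lR_l\le c\sum_{\text{peaks}}R_k$.

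Let $\mathcal P$ be the set of peaks in $[W',T]$. By (9), the other peaks contribute at most $c(R_0+R_T)$. Thus

$$\sum_{l=0}^TR_l\le c\sum_{k\in\mathcal P}R_k+c(R_0+R_T).\tag{25}$$

**(iii)** Fix $k\in\mathcal P$, let $G=[k,k+J)$, and take the agent $i$ from Lemma 6. One of its $J+1$ separated iterates, say $x_{i,t}$, is at distance at least $\frac12\epsilon_0\sqrt{R_k}$ from its $J$ iterates in $G$.

The $2W'+1$ numbers $\|x_{i,m}-x_{i,t}\|$, $|m-k|\le W'$, miss some open subinterval of $(0,\frac12\epsilon_0\sqrt{R_k})$ of length $\epsilon_1\sqrt{R_k}$, where $\epsilon_1=\epsilon_0/(4W'+4)$. Let $E$ consist of the times $m$ whose distances lie below this subinterval. Then $t\in E$, $E\cap G=\emptyset$, and $H\subset[k-W',k+W']$. Every exceptional pair has $X^2\ge\epsilon_1^2R_k$.

Take the excursion of Lemma 5. For a constant $\theta>0$, multiply its vectors and allowance by $\sqrt{\theta R_k}$ and its values by $\theta R_k$.

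**(iv)** Add these excursions, for all $k\in\mathcal P$, orthogonally to the one from (i). A given pair is exceptional for at most $2W'+1$ peaks, so its total loss of slack is at most $(2W'+1)\theta c_4X^2/\epsilon_1^2$. For a sufficiently small $\theta$, independent of the run, (24) absorbs this loss.

By (21), the combined excursion satisfies (22). Since no $\ell$-cycle exists, Lemma 4 gives

$$\Phi_{T'}-\Phi_0+\theta c_3\sum_{k\in\mathcal P}R_k\le c(R_0+R_{T'}).$$

Smoothness gives $|\Phi_k-f(\bar x_k)|\le c\|Kx_k\|^2\le cR_k$. By (9), $R_{T'}+|f(\bar x_{T'})-f(\bar x_T)|\le cR_T$. Together with (25), these bounds prove (11). ∎

## References

[1] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Sublinear and linear convergence of modified ADMM for distributed nonconvex optimization," *IEEE Trans. Control Netw. Syst.*, 2023, doi: 10.1109/TCNS.2022.3186653.

[2] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, no. 1, pp. 337–364, 2016.

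[3] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. Int. Conf. Mach. Learn.*, 2017, pp. 1529–1538.

[4] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[5] Z. Ou and J. Lu, "A unifying primal-dual proximal framework for distributed nonconvex optimization," 2026, *arXiv:2603.09524*.

[6] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, no. 2, pp. 944–966, 2015.

[7] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[8] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 4, 2020.

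[9] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," 2022, *arXiv:2210.14992*.

[10] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: A constructive approach," *IEEE Control Syst. Lett.*, 2023, *arXiv:2303.10503*.

[11] B. Goujaud, A. Taylor, and A. Dieuleveut, "Open problem: Two riddles in heavy-ball dynamics," 2025, *arXiv:2502.19916*.

[12] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," 2026, *arXiv:2610.09912*.

[13] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[14] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, vol. 8, pp. 135–152, 1973.

[15] E. Le Gruyer, "Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space," *Geom. Funct. Anal.*, vol. 19, pp. 1101–1118, 2009.

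[16] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *Proc. ECML PKDD*, 2016, pp. 795–811.

[17] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[18] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[19] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, pp. 819–830, 1997.

[20] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, no. 3, pp. 428–445, 1972.

[21] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, no. 17, pp. 4494–4506, 2019.

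[22] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, no. 3, pp. 301–319, 1993.
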